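# On the Feasible Message Sizes in PIR Under Collusion: A Local–Global Principle for Patterns With a Unique Optimal Packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private information retrieval (PIR) under a collusion pattern lets a client fetch one of $K$ replicated messages while hiding its index from every colluding set of servers. The capacity is governed by a fractional packing program and is attained at suitably chosen message sizes. Earlier work studies the smallest such size. We ask which sizes are possible at all, and in particular whether every sufficiently long message can be retrieved exactly at capacity.

We answer this, up to finitely many sizes for each $K\ge2$, for every pattern whose packing program has a unique optimum. The answer also covers cyclically contiguous collusion and its disjoint unions. Download is measured in expectation, and schemes may be nonlinear. The optimal packing gives an integer weight to each connected group of servers. The possible sizes, in bits, are eventually the multiples of an explicit number $g\kappa^{K-2}$, where $g$ is the sum of the weights, half their sum, or their greatest common divisor. Which case occurs is decided by the real and $p$-adic conditions in Smyth's conjecture on linear relations among conjugate algebraic numbers. In the first two cases we also determine the optimal message size up to a factor independent of $K$. In the third, a new randomized rounding theorem gives schemes that, for some patterns, are exponentially shorter than any binary scheme with fixed download.

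## I. Introduction

In a PIR system, $N$ servers store the same $K$ messages, and a collusion pattern $\mathcal P$ lists the sets of servers that may pool their queries. A client must recover one message without revealing its index to any of these sets. The capacity is the supremum of the ratio of message size to expected download. It is known without collusion [1], under $T$-collusion [2], for disjoint colluding groups [3], and for arbitrary patterns [4].

The schemes that attain capacity use special message sizes. Sun and Jafar [5] treated every message length without collusion, counting the maximum download. With equal message and answer alphabets, capacity is then attained exactly at the multiples of $N^{K-1}$. Under $T$-collusion, Zhang and Xu [6] showed that the optimal sub-packetization of linear schemes with fixed download is $N(N/\gcd(N,T))^{K-2}$. Tian, Sun and Chen [7] let the answer lengths depend on the queries, and reduced the message size without collusion to $N-1$ bits.

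Dornadula, Pant, Kurri and Krishnan [8] carried this variable-length model over to arbitrary patterns. They characterized the capacity-achieving decomposable schemes. For uniformly decomposable schemes, they bounded the message size from below by a hitting number that does not depend on $K$. They evaluated the bound for $T$-collusion, cyclically contiguous collusion, and disjoint unions of either kind, and matched it in the cyclic cases when each window length divides its group size.

These results do not say which other sizes are possible. When answer lengths vary, the expected download need not be an integer, so one might expect every sufficiently long message to work. We show that this depends on the arithmetic of the pattern. Take three groups of $T+1$, $T+2$ and $T+3$ servers, where any $T$ servers within a group may collude. For $T=10$, every message size above $O(4.6^K)$ bits admits a capacity-achieving scheme. For $T=11$ and $K\ge3$, the sizes that do so are exactly the multiples of $39^{K-1}$.

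The contributions are the following.

- For patterns with a unique optimal packing, we prove a divisibility condition on the message size of every capacity-achieving scheme, with no linearity or decomposability assumption (Theorem 1).
- We prove that, under Smyth's local conditions [9] with the real inequality strict, a single randomized rounding rule can preserve any integer value of a weighted sum (Theorem 2). This is an inhomogeneous, integral strengthening of the corresponding case of the theorem of Ellenberg and Hardt [10].
- We construct binary linear schemes for all sufficiently large sizes that satisfy the divisibility condition (Theorem 3). This determines the feasible sizes, with finitely many exceptions for each $K$, for patterns with a unique optimal packing and for the four families in [8] (Corollaries 1 and 2).

## II. System Model and Preliminaries

*Notation.* We write $[n]=\{1,\dots,n\}$ and $y(U)=\sum_{n\in U}y_n$. For $I\subseteq[K]$ we put $\bar I=[K]\setminus I$, and abbreviate $I\cup\{k\}$ to $I\cup k$. Logarithms are binary.

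The messages $W_1,\dots,W_K$, with $K\ge2$, are independent and uniform on $\mathcal X^L$, where $|\mathcal X|\ge2$. The sets in $\mathcal P$ cover $[N]$. To retrieve $W_k$, the client draws a query tuple $Q^{[k]}$ from a finite set, independently of the messages. Server $n$ returns $A_n^{[k]}=\varphi_n(Q_n^{[k]},W)$, a string over a finite alphabet $\mathcal Y$ whose length depends only on its query. We require:

- *Correctness:* $W_k$ is determined by $A^{[k]}$ and $Q^{[k]}$.
- *Privacy:* for each $\mathcal T\in\mathcal P$, the law of $Q_{\mathcal T}^{[k]}$ does not depend on $k$.

The rate is the message size $L\log|\mathcal X|$ divided by the expected download in bits. By [4], the capacity is $C_{\mathcal P}=(1+S^{-1}+\dots+S^{-(K-1)})^{-1}$, where $S$ is the value of the packing program

$$
\max\{y([N]) : y\ge0,\ y(\mathcal T)\le1\text{ for all }\mathcal T\in\mathcal P\}. \tag{1}
$$

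We assume $S>1$, since otherwise downloading everything is optimal. We call $L$ *feasible* if a scheme of rate $C_{\mathcal P}$ exists with $\mathcal X=\mathcal Y=\{0,1\}$.

**Definition 1.** Fix a rational optimum $y$ of (1). Let $D$ be the least common denominator of its entries, and give server $n$ the weight $w_n=Dy_n$. Join two servers of positive weight if they lie in a common colluding set. The connected components are the *groups*. Their total weights are $a_1\ge\dots\ge a_M$, and $V=\sum_i a_i=SD$.

Call $\mathcal T\in\mathcal P$ *tight* if $y(\mathcal T)=1$. By optimality, every server lies in a tight set, so $a_i\ge D$. Also, $\gcd_n w_n$ divides $D$, and therefore equals $1$ by the minimality of $D$.

**Definition 2.** The weights have one of three types, which determines a number $g$.

| Type | Condition | $g$ |
|---|---|---|
| Flexible | $2a_1<V$, and deleting any one $a_i$ leaves the gcd unchanged | $\gcd(a_1,\dots,a_M)$ |
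| Critical | $2a_1=V$ | $V/2$ |
| Rigid | All other cases | $V$ |

We set

$$
\kappa=\frac{g}{\gcd(g,D)},\qquad \Pi_K=g\,\kappa^{K-2}.
$$

The weights are non-rigid exactly when $a_i\le\sum_{j\ne i}a_j$ and $|a_i|_p\le\max_{j\ne i}|a_j|_p$ for all $i$ and all primes $p$. Smyth [9] showed that these conditions are necessary for $\sum a_iX_i=0$ to have a nonzero solution in identically distributed, finitely supported rational random variables. He conjectured that they are sufficient, and Ellenberg and Hardt [10] proved this. Our proofs do not invoke their theorem. We use two classical facts.

**Proposition 1 (strict complementarity [11]).** If $y$ is the unique optimum of (1), there are $x_{\mathcal T}\ge0$ with sum $S$ such that $x_{\mathcal T}>0$ exactly for the tight sets. Moreover, $\sum_{\mathcal T\ni n}x_{\mathcal T}\ge1$ for each $n$, with equality exactly when $y_n>0$.

**Proposition 2 (Rado [12]).** Let $E_v$ be finitely many subspaces of a vector space, and let $c_v\ge0$ be integers. One can choose $c_v$ vectors from each $E_v$, all linearly independent, if and only if $\sum_{v\in U}c_v\le\dim\sum_{v\in U}E_v$ for every index set $U$.

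## III. A Divisibility Property of Capacity-Achieving PIR Schemes

In this section we extract integer random variables from an arbitrary capacity-achieving scheme and show that they restrict its message size.

**Theorem 1.** *Suppose that (1) has a unique optimum. In every capacity-achieving scheme, over any alphabets, $|\mathcal X|^L$ is a perfect $\Pi_K$-th power. In particular, the message size is at least $\Pi_K$ bits, and every feasible $L$ is a multiple of $\Pi_K$.*

**Remark 1.** For $T$-collusion with $2\le T<N$, there is one group, and $\Pi_K$ is the number found in [6] by an integrality argument for ranks. Our analysis of equality in the capacity bound follows [6]–[8]. The main new issue is the interaction of several groups, whose answer lengths can compensate for one another.

*Proof Sketch of Theorem 1.* Consider the probability that a server gives a specified answer when the messages outside $I$ are fixed. Its valuation at a prime, divided by the server's weight, gives an integer $u_i(I)$ that is common to group $i$. For binary messages and desired index $k\notin I$, we obtain $\sum_i a_iu_i(I\cup k)=L+Du(I)$. Privacy makes the variables $u_i(I\cup k)$ identically distributed given $u(I)$. Smyth's obstructions then force a factor $g$ at the first level and a factor $\kappa$ at each later one. The full proof is in Appendix A. ∎

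## IV. Matching Schemes and the Set of Feasible Message Sizes

In this section we show that divisibility by $\Pi_K$ is sufficient for long messages, and then specialize to the patterns in [8].

### A. A Rounding Theorem

Our schemes round real target dimensions to integers. The rounding must preserve a weighted sum exactly. For privacy, the law of each group's outcome must depend only on that group's own target.

**Theorem 2.** *Let $a_1,\dots,a_M$ be positive integers such that each is smaller than the sum of the others and any $M-1$ of them have gcd $1$. There are a constant $C_0$ and probability laws $\nu_t$ on $\mathbb Z\cap[t-C_0,t+C_0]$, for $t\in\mathbb R$, with the following property. Whenever $\theta\in\mathbb R^M$ and $a\cdot\theta\in\mathbb Z$, there is a random vector $X$ with $X_i\sim\nu_{\theta_i}$ for all $i$ and $a\cdot X=a\cdot\theta$.*

*Proof Sketch.* If no rule of bounded width exists, linear programming duality gives a certificate for each width. The strict inequalities force the certificates to grow at most polynomially, so they have a limit. A discrete Gaussian solves the problem with superpolynomially small error, which rules out this limit. The full proof is in Appendix B. ∎

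**Remark 2.** The strategy of building an approximate solution from a quadratic form and then passing to an exact one is due to Ellenberg and Hardt [10], who use the uniform measure on an ellipsoid. Our Gaussian estimate is the standard lattice smoothing argument; see [13].

### B. Capacity-Achieving Schemes

The next result does not require uniqueness of the optimum.

**Theorem 3.** *Let $\mathcal P$ be any pattern with $S>1$, and define the weights from any rational optimum of (1). The following sizes are feasible, with binary linear schemes.*

*(a) If the weights are rigid, write $S=\kappa/\tau$ in lowest terms. Then $j\Pi_K$ is feasible for every positive integer $j$ with $j\min(\tau,\kappa-\tau)^{K-2}\ge\log V$.*

*(b) If the weights are critical or flexible, every multiple of $\Pi_K$ that is at least $C(S+\kappa)^K$ is feasible. Here $C$ does not depend on $K$.*

*(c) If the weights are critical, $(V-D)\lceil\log V\rceil\kappa^K$ is also feasible.*

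*Proof Sketch.* We use sums of MDS-coded symbols, as in [2], [4], but randomize the number of sums of each type. These numbers are encoded by a function on the subsets of $[K]$, which we round one subset at a time. The accumulated error is small enough to keep every count nonnegative. The full proof is in Appendix C. ∎

Theorems 1 and 3 together give the characterization.

**Corollary 1.** *Suppose that (1) has a unique optimum. For each $K\ge2$, the feasible sizes are the positive multiples of $\Pi_K$, with at most finitely many omitted. Thus every sufficiently large size is feasible if and only if $g=1$.*

*As $K$ grows with the pattern fixed, the optimal message size is $\Theta(\kappa^K)$ bits for rigid or critical weights. For flexible weights it is $\Omega(\kappa^K)$ and $O((S+\kappa)^K)$.*

Now partition the servers into blocks of sizes $N_m$, with $1\le T_m<N_m$ or $N_m=T_m=1$. In the *threshold* pattern, any $T_m$ servers of block $m$ may collude. In the *cyclic* pattern, any $T_m$ cyclically consecutive ones may collude.

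**Corollary 2.** *The conclusions of Theorems 1 and 3 and Corollary 1 hold for both patterns, with the following parameters. In the cyclic case, first divide each pair $(N_m,T_m)$ by its gcd. Let $D=\operatorname{lcm}_m T_m$. A block with $T_m\ge2$ contributes one weight $DN_m/T_m$. A block with $T_m=1$ contributes $N_m$ weights equal to $D$.*

The proof is in Appendix D.

**Remark 3.** For cyclically $T$-contiguous collusion with $T<N$ and $T\nmid N$, the optimal message size lies between $\Pi_K=(N/\gcd(N,T))^{K-1}$ and $\lceil\log N\rceil\Pi_K$ bits. The lower bound in [8] for this case is $\lceil N/T\rceil-1$.

**Remark 4.** Two questions remain open. We do not determine the smallest feasible size for flexible weights, and the constant $C$ in that case is not explicit. For patterns with several optimal packings, other than those in Corollary 2, we prove only achievability.

### C. Illustrative Examples

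*Three consecutive group sizes.* The pattern in the introduction, with $T\ge2$, has $D=T$ and weights $(T+3,T+2,T+1)$. For even $T$ these are flexible with $g=1$, so every size above $O((4+6/T)^K)$ is feasible. For odd $T$, deleting $T+2$ raises the gcd to $2$. The weights are then rigid, with $\kappa=(3T+6)/\gcd(3,T)$.

Variable lengths are essential here. A binary scheme with fixed download needs $L/C_{\mathcal P}$ to be an integer. For $T=10$ we have $S=18/5$, so this forces $18^{K-1}\mid L$, whereas Theorem 3 needs only $L=O(4.6^K)$.

*The five-server example of [4], [8].* Let $\mathcal P=\{\{1,2,3\},\{1,4\},\{2,4\},\{3,4\},\{5\}\}$. The unique optimum is $y=(1,1,1,2,3)/3$, and the weights $(5,3)$ are rigid. For $K\ge3$, the feasible sizes are exactly the multiples of $8^{K-1}$. The hitting number of [8] is $2$.

*Adding isolated servers.* Take two blocks with $(N_m,T_m)=(3,2)$, together with $z$ servers that collude with nobody. Then $\Pi_K=3^{K-1}$ for $z=0$, $\Pi_K=8\cdot4^{K-2}$ for $z=1$, and $\Pi_K=1$ for $z\ge2$.

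To see the mechanism for $z=2$, choose one of

$$
(0,1,1,3),\quad(0,1,2,2),\quad(0,3,0,1),\quad(1,2,0,1),\quad(1,2,0,1)
$$

uniformly. Swap the first two entries with probability $1/2$, and do the same with the last two. All four coordinates now have the same law, and $3X_1+3X_2+2X_3+2X_4=11$. Equal constant integers could produce only multiples of $10$.

## Appendix A: Proof of Theorem 1

Consider a capacity-achieving scheme and fix one realization $\omega$ of the messages. For a query tuple $q$, a set $U\subseteq[N]$ and a set $I\subseteq[K]$, define

$$
\pi_U(I)=\Pr\big[\varphi_n(q_n,W)=\varphi_n(q_n,\omega)\text{ for all }n\in U\ \big|\ W_{\bar I}=\omega_{\bar I}\big].
$$

This positive rational number depends on $q$ only through $q_U$. Write $\pi=\pi_{[N]}$ and $\pi_n=\pi_{\{n\}}$.

**Lemma 1.** *Suppose $q$ has positive probability under desired index $k$, and let $k\notin I$. Then*

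$$
\pi(I\cup k)=|\mathcal X|^{-L}\pi(I),\qquad \pi_n(I)=\pi(I)^{y_n}\quad(n\in[N]). \tag{2}
$$

*If also $|I|\le K-2$, then*

$$
\pi(I\cup k)=\prod_{n:\,y_n>0}\pi_n(I\cup k). \tag{3}
$$

*Proof.* The answers determine $W_k$, so the event defining $\pi$ forces $W_k=\omega_k$. This gives the first identity in (2).

Put $B=L\log|\mathcal X|$ and $H_U^k(J)=H(A_U^{[k]}\mid W_{\bar J},Q^{[k]})$, omitting $U$ when $U=[N]$. By privacy, $H_{\mathcal T}^k(J)$ does not depend on $k$ for $\mathcal T\in\mathcal P$. Take $x$ from Proposition 1. For $j\in J$ and $l\notin J$,

$$
SH^l(J)\ge\sum_{\mathcal T}x_{\mathcal T}H_{\mathcal T}^l(J)=\sum_{\mathcal T}x_{\mathcal T}H_{\mathcal T}^j(J)\ge H^j(J)=B+H^j(J\setminus j). \tag{4}
$$

The last step is correctness. The second inequality is the fractional Shearer inequality [14]. Its equality case is treated in [15] and used in [8]; we derive the form we need. For random variables $Y_n$ and any ordering of $[N]$, let $U_n$ be the set of predecessors of $n$. Then

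$$
\sum_{\mathcal T}x_{\mathcal T}H(Y_{\mathcal T})=\sum_n\sum_{\mathcal T\ni n}x_{\mathcal T}H(Y_n\mid Y_{U_n\cap\mathcal T})\ge\sum_nH(Y_n\mid Y_{U_n})=H(Y). \tag{5}
$$

The expected download does not depend on the desired index $l$, and is at least $H^l([K])=B+H^l([K]\setminus l)$. Iterating (4) along any ordering of the messages bounds it below by $B/C_{\mathcal P}$. Every triple $(j,l,J)$ occurs in some ordering, so all instances of (4) are equalities.

Let $j\in J\subsetneq[K]$. Take a query tuple that is possible under $j$, and let $Y_n$ be its answers conditioned on $W_{\bar J}=\omega_{\bar J}$. Then (5) is an equality for every ordering. If $y_n=0$, placing $n$ first shows that $Y_n$ is constant. Moreover,

$$
H(Y_n\mid Y_U)=H(Y_n\mid Y_{U\cap\mathcal T})\quad\text{for all }U\not\ni n\text{ and all tight }\mathcal T\ni n. \tag{6}
$$

For distinct servers $n,n'$ of positive weight, some tight set contains $n$ but not $n'$. Otherwise, moving a little weight from $n'$ to $n$ would give a second optimum. Starting from the set $U$ of all other servers of positive weight, repeated use of (6) therefore removes all the conditioning. Hence the $Y_n$ are mutually independent. This proves (3).

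For the second identity in (2) we may assume $I\ne\emptyset$. Put $z_n=-\log\pi_n(I)\ge0$ and $r=-\log\pi(I)$. By privacy, each $q_{\mathcal T}$ is also possible under an index in $I$. The preceding argument then gives $\pi_{\mathcal T}(I)=\prod_{n\in\mathcal T}\pi_n(I)$, and $z_n=0$ whenever $y_n=0$.

Since $\pi_{\mathcal T}(I)\ge\pi(I)$, we have $z(\mathcal T)\le r$. For tight $\mathcal T$, equality in the first step of (4) says that the answers of $\mathcal T$ determine all answers given $W_{\bar I}$. Thus $z(\mathcal T)=r$, and

$$
z([N])=\sum_{\mathcal T}x_{\mathcal T}z(\mathcal T)=Sr.
$$

If $r=0$ then $z=0$. Otherwise $z/r$ is optimal in (1), so $z=ry$. ∎

The next lemma is essentially Smyth's necessity argument [9].

**Lemma 2.** *Let $X_1,\dots,X_M$ be identically distributed on a finite subset of a subgroup $G\subseteq\mathbb Z$. If $\sum a_iX_i$ is constant, then its value lies in $gG$.*

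*Proof.* This is clear for flexible weights. It is also clear if the $X_i$ are constant, since $g\mid V$. Otherwise, let $\mu$ and $\sigma>0$ be their common mean and standard deviation. Then

$$
a_1\sigma=\Big\|\sum_{i\ge2}a_i(X_i-\mu)\Big\|_2\le(V-a_1)\sigma,
$$

so $2a_1\le V$. If $2a_1=V$, equality in the triangle inequality gives $X_2=\dots=X_M$, and the sum equals $g(X_1+X_2)$.

Suppose $2a_1<V$. Let $d>0$ be the gcd of the differences between values of $X_1$, and let $g_i=\gcd_{j\ne i}a_j$. Subtracting two outcomes gives $a_i(X_i-X_i')\in g_id\,\mathbb Z$. Hence $g_id\mid a_id$, so $g_i\mid a_i$ for every $i$, and the weights are flexible. ∎

We now prove the theorem. Fix a prime, let $\operatorname{ord}$ be its valuation, and put $e=\operatorname{ord}(|\mathcal X|^L)$. We must show that $\Pi_K\mid e$. For $w_n>0$ and $I\subsetneq[K]$, consider

$$
-\operatorname{ord}(\pi_n(I))/w_n, \tag{7}
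$$

which is a function of the query to server $n$.

When the desired index is outside $I$, (2) shows that (7) equals $u(I):=-\operatorname{ord}(\pi(I))/D$ for all such $n$. This is an integer, because every $w_nu(I)$ is an integer and $\gcd_n w_n=1$. By privacy, under any desired index, (7) is an integer and agrees for two colluding servers. It therefore has a common value $u_i(I)$ on group $i$. Under desired index $k\notin I$ with $|I|\le K-2$, Lemma 1 gives

$$
\sum_i a_iu_i(I\cup k)=e+Du(I),\qquad u(\emptyset)=0. \tag{8}
$$

For $1\le t\le K-1$, let $G_t\subseteq\mathbb Z$ be generated by all values of $u([1]),\dots,u([t])$ under desired index $K$. The pair $(u_i([t-1]),u_i([t]))$ is a function of one server's query. Its law under index $t$ therefore equals its law under index $K$, and that law does not depend on $i$.

Under index $t$, the first coordinates of these pairs coincide. Conditioned on their common value $c$, the variables $u_i([t])$ are identically distributed in $G_t$. Lemma 2 and (8) give $e+Dc\in gG_t$ for every value $c$ of $u([t-1])$.

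Taking $t=1$ gives $e\in gG_1$. Since the $G_t$ increase, it follows that $DG_{t-1}\subseteq gG_t$ for $2\le t\le K-1$. Write $G_t=m\mathbb Z$. If $m\ne0$ and $jm\in G_{t-1}$, then $g\mid Dj$, so $\kappa\mid j$. Thus $G_{t-1}\subseteq\kappa G_t$, which also holds when $m=0$. We conclude that $e\in g\kappa^{K-2}\mathbb Z$. ∎

## Appendix B: Proof of Theorem 2

Assume $a_1\ge\dots\ge a_M$, and note that $M\ge3$. Put $V=\sum a_i$, $P=\prod a_i$ and $\Lambda_c=\{x\in\mathbb Z^M:a\cdot x=c\}$ for $c\in\mathbb Z$. By the gcd hypothesis, each coordinate maps $\Lambda_c$ onto $\mathbb Z$.

*Step 1: Reduction to finitely many targets.* Let $\lambda_t$ be the law of $\lfloor t+U\rfloor+Y-Y'$. Here $U$ is uniform on $[0,1)$, $Y$ and $Y'$ are uniform on $[P]$, and all three are independent. This law has mean $t$ and is uniform modulo $P$. It commutes with integer translations of $t$. For $t\in[0,1]$ it is affine in $t$ and supported in $[-P,P]$.

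We seek $\nu_t=\lambda_t*\nu$ for one finitely supported law $\nu$ on $\mathbb Z$. By translation we may take $\theta\in[0,1]^M$. By mixing couplings, it suffices to treat the finite set $\Theta$ of vertices of the polytopes $\{\theta\in[0,1]^M:a\cdot\theta=c\}$, $c\in\mathbb Z$.

For a family $f=(f_i^\theta)_{\theta\in\Theta,\,i\in[M]}$ of real functions on the integers, define

$$
F^\theta(x)=\sum_i f_i^\theta(x_i)\quad(x\in\Lambda_{a\cdot\theta}),\qquad G^\theta(z)=\sum_{i,s}\lambda_{\theta_i}(s)f_i^\theta(z+s),
$$

and put $G=\sum_\theta G^\theta$.

*Step 2: Signed couplings.* We claim that if $F^\theta\equiv0$, then $G^\theta(z)$ is a constant multiple of $z$.

Drop the superscript, and write $\Delta_b\phi(z)=\phi(z+b)-\phi(z)$. For distinct $i,j,l$, difference $F$ along $a_je_i-a_ie_j$ and along $a_le_i-a_ie_l$. This gives $\Delta_{a_j}\Delta_{a_l}f_i=0$ on $\mathbb Z$. Since $a_l\mid P$, the function $\Delta_Pf_i$ has period $a_j$ for every $j\ne i$, and is therefore constant. So $f_i(z)=\beta_iz+\phi_i(z)$, where $\phi_i$ has period $P$.

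The linear form $\sum\beta_ix_i$ is bounded on $\Lambda_{a\cdot\theta}$, so $\beta_i=\beta a_i$ for some $\beta$. Average $F=0$ over $\Lambda_{a\cdot\theta}$ modulo $P\Lambda_0$. Each coordinate is uniform modulo $P$, so $\beta\,a\cdot\theta+\sum_i\bar\phi_i=0$, where $\bar\phi_i$ is the mean over a period. Hence $G^\theta(z)=\beta Vz$, as claimed.

In particular, $F^\theta\equiv0$ implies $G^\theta(0)=0$. So every linear functional that vanishes on the marginal tuples of all points of $\Lambda_{a\cdot\theta}$ also vanishes on $(\lambda_{\theta_i})_i$. Consequently there is a finitely supported *signed* measure $m^\theta$ on $\Lambda_{a\cdot\theta}$ with marginals $\lambda_{\theta_i}$. Its total mass is $1$.

*Step 3: A Gaussian with nearly equal marginals.* We first find a positive semidefinite matrix $\Sigma$ with unit diagonal and kernel $\mathbb Ra$.

As $v_3,\dots,v_M$ range over unit vectors in the plane, the lengths of $\sum_{i\ge3}a_iv_i$ fill an interval. Its maximum exceeds $a_1-a_2$. Its minimum is at most $a_3<a_1+a_2$, as alternating directions shows. Completing a nondegenerate triangle gives unit vectors with $\sum_i a_iv_i=0$ and $v_1,v_2$ not parallel.

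For each non-parallel pair $v_j,v_l$, form another configuration by reflecting both vectors in the line spanned by $a_jv_j+a_lv_l$. Let $\Sigma$ be the average of the Gram matrices of all these configurations, including the original. Then $\Sigma a=0$. If $\Sigma b=0$, then $\sum b_iv_i=0$ in every configuration. Subtracting these relations gives $b_j/a_j=b_l/a_l$ for each non-parallel pair. Every $v_j$ is non-parallel to $v_1$ or $v_2$, so $b\in\mathbb Ra$.

Give the hyperplane $a^\perp$ the norm $\|x\|^2=x^{\mathsf T}\Sigma^+x$, where $\Sigma^+$ is the pseudoinverse. Then $\Sigma e_i$ is a unit vector whose inner product with $x$ is $x_i$, so

$$
\|x\|^2=x_i^2+\|x-x_i\Sigma e_i\|^2.
$$

Let $\mu_\sigma$ be the law on $\Lambda_0$ proportional to $\exp(-\pi\|x\|^2/\sigma^2)$. On the fibre $x_i=z$, the vector $x-z\Sigma e_i$ runs over a translate of the lattice $\Gamma_i=\{x\in\Lambda_0:x_i=0\}$, inside the span of $\Gamma_i$. By Poisson summation, its Gaussian sum is

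$$
\frac{\sigma^{M-2}}{\det\Gamma_i}\big(1+O(e^{-\epsilon\sigma^2})\big)
$$

for some $\epsilon>0$, uniformly in the translate. Thus every marginal of $\mu_\sigma$ equals $\gamma_\sigma(z)(1+O(e^{-\epsilon\sigma^2}))$ uniformly in $z$, where $\gamma_\sigma$ is the law on $\mathbb Z$ proportional to $e^{-\pi z^2/\sigma^2}$.

*Step 4: Certificates of polynomial growth are trivial.* Let $\mathcal Z$ be the vector space of families $f$ with $G\equiv0$ and every $F^\theta\equiv0$. We claim that $f\in\mathcal Z$ whenever $f$ grows at most polynomially, every $F^\theta\ge0$, and $G\le0$.

Call a quantity *negligible* if it is $O(\sigma^{-j})$ for every $j$ as $\sigma\to\infty$. Put $\eta^\theta=m^\theta*\mu_\sigma$. By Step 3,

$$
\sum_{\theta,x}F^\theta(x)\eta^\theta(x)=\sum_z\gamma_\sigma(z)G(z)+\text{negligible}\le\text{negligible}. \tag{9}
$$

The terms with $|x|>\sigma^{3/2}$ have negligible total absolute value, by the Gaussian tail. Fix $x^0$ in the support of $m^\theta$. For $|x|\le\sigma^{3/2}$ and $x'$ in that support,

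$$
\mu_\sigma(x-x')=\big(1+O(\sigma^{-1/2})\big)\mu_\sigma(x-x^0).
$$

Since $m^\theta$ has mass $1$, we get $\eta^\theta(x)\ge\frac12\mu_\sigma(x-x^0)$ in this range for large $\sigma$. All the remaining terms of (9) are therefore nonnegative. For fixed $x$, the weight $\eta^\theta(x)$ is at least a positive constant times $\sigma^{1-M}$. So (9) forces $F^\theta(x)=0$.

By Step 2, $G$ is now linear. As $G\le0$ on $\mathbb Z$, it vanishes, which proves the claim.

*Step 5: Finite support.* Suppose that, for every $n$, no law $\nu$ on $\mathbb Z\cap[-n,n]$ works. The tuples $(\lambda_{\theta_i}*\nu)_{\theta,i}$ form a compact convex set. It is disjoint from the polyhedral cone of marginal tuples of nonnegative measures on the sets $\Lambda_{a\cdot\theta}\cap[-n-P,n+P]^M$. Separation gives a family $f$, defined on $[-n-P,n+P]$, with $F^\theta\ge0$ on those sets and $G<0$ on $[-n,n]$.

Let $\Phi(r)$ be the maximum of $|f_i^\theta(z)|$ over all $i$, $\theta$ and $|z|\le r$. We bound its growth with constants independent of $n$.

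Choose $\delta$ with $a_1/(V-a_1)<\delta<1$. The fibre $\{x\in\Lambda_{a\cdot\theta}:x_i=z\}$ is a translate of $\Gamma_i$. It therefore contains a point within bounded distance of the real solution whose other coordinates all equal $(a\cdot\theta-a_iz)/(V-a_i)$. Hence there is $r_0\ge P$ such that, for $r\ge r_0$ and $|z|\le r+2P$, the fibre has a point with $|x_j|\le\delta r$ for all $j\ne i$.

For $r_0\le r\le n-P$, applying $F^\theta\ge0$ at this point yields

$$
f_i^\theta(z)\ge-M\Phi(\delta r)\qquad(|z|\le r+2P). \tag{10}
$$

For an upper bound, let $|z|\le r$ and choose $s$ with $\lambda_{\theta_i}(s)\ge1/(2P+1)$. Apply (10) to all the other terms of $G(z-s)<0$. This gives

$$
f_i^\theta(z)\le(2P+1)|\Theta|M^2\,\Phi(\delta r).
$$

Thus $\Phi(r)\le C_1\Phi(\delta r)$. Iteration gives $\Phi(r)\le C_2r^{C_2}\Phi(r_0)$ for $r_0\le r\le n-P$.

Subtracting an element of $\mathcal Z$ changes neither $F^\theta$ nor $G$. We may therefore choose $f$ so that its restriction to $[-r_0,r_0]$ is orthogonal to the restrictions of all elements of $\mathcal Z$. This restriction is nonzero because $G(0)<0$, so we normalize to $\Phi(r_0)=1$.

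As $n\to\infty$, a subsequence of these families converges pointwise. The limit satisfies the hypotheses of Step 4, and so lies in $\mathcal Z$. Its restriction to $[-r_0,r_0]$ is then nonzero and orthogonal to itself, a contradiction. ∎

## Appendix C: Proof of Theorem 3

Let server $n$ simulate $w_n$ *virtual servers*. There are $V$ of these, with $a_i$ in group $i$. A colluding set controls at most $D$ of them, all in one group.

A *profile* is an integer-valued function $h$ on the subsets of $[K]$ with $h(\emptyset)=0$. By Möbius inversion it has a unique expansion

$$
h(I)=\sum_{Z:\,Z\cap I\ne\emptyset}c(Z)
$$

with integer *coefficients* $c(Z)$, $Z\ne\emptyset$. The coefficient $c(Z)$ will count the downloaded sums that involve exactly the messages in $Z$.

**Lemma 3.** *Suppose that for each $k$ there is a finitely supported random family of profiles $(h_v)_{v\in[V]}$, with coefficients $c_v$, satisfying the following.*

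- **H1.** *For $I\not\ni k$, the value $h_v(I)=h(I)$ is the same for all $v$, and $\sum_vh_v(I\cup k)=L+Dh(I)$.*
- **H2.** *All coefficients are nonnegative. For nonempty $Z\not\ni k$, the number $\rho(Z)=c_v(Z)+c_v(Z\cup k)$ is zero or at least $\log V$.*
- **H3.** *The joint law of the profiles within each group does not depend on $k$.*

*Then $L$ is feasible with a binary linear scheme.*

*Proof.* The numbers $\rho(Z)$ are the coefficients of $h$ on $[K]\setminus k$, so they do not depend on $v$. For $I\not\ni k$, the difference $h_v(I\cup k)-h_v(\{k\})$ is the sum of $c_v(Z)$ over the sets $Z\not\ni k$ that meet $I$. Comparing coefficients in H1 gives

$$
\sum_v\sum_{Z\ni k}c_v(Z)=L,\qquad\sum_vc_v(Z)=D\rho(Z)\quad(\emptyset\ne Z\not\ni k). \tag{11}
$$

*Queries.* The client draws the profiles. It also chooses independent, uniformly random invertible binary matrices $\mathbf G_j$, and puts $\tilde W_j=\mathbf G_jW_j$.

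For each nonempty $Z\not\ni k$ and each $j\in Z$, it reserves a fresh block of $D\rho(Z)$ bits of $\tilde W_j$. There are enough bits. Indeed, the number used is $Dh(\{j\})$, which is at most the sum of $h_v(\{j\})$ over group 1. That sum is at most $L$ under desired index $j$, and hence under every index by H3. Let $B_Z$ be the bitwise sum of the blocks reserved for $Z$.

If $\rho=\rho(Z)>0$, encode $B_Z$ with a $[V,D]$ Reed–Solomon code over $\mathbb F_{2^\rho}$, which exists by H2. Coordinate $v$ defines a $\rho$-dimensional space $E_v$ of binary linear forms in $B_Z$, and

$$
\dim\sum_{v\in U}E_v=\rho\min(|U|,D).
$$

Since $c_v(Z)\le\rho$, Proposition 2 and (11) let us choose $c_v(Z)$ forms from each $E_v$ that together determine $B_Z$. Extend each choice to a basis of $E_v$, using $c_v(Z\cup k)$ further forms.

Virtual server $v$ is asked for its chosen forms, and for each further form plus a fresh bit of $\tilde W_k$. It is also asked for $c_v(\{k\})$ fresh bits of $\tilde W_k$. Requests are sent as linear forms in $W$, sorted by the set of messages they involve.

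*Correctness.* The client recovers every $B_Z$ and cancels it. By (11), this leaves all $L$ bits of $\tilde W_k$.

*Privacy.* Consider at most $D$ virtual servers in one group, and condition on everything except the matrices $\mathbf G_j$. For each $j$, the nonzero $\tilde W_j$-parts of their requests are linearly independent. As forms in $W_j$, they are therefore a uniformly random linearly independent tuple, independently for different $j$. So the conditional law of these queries depends only on these servers' profiles. Now H3 gives privacy.

*Rate.* By H3, $\bar c(Z)=\mathbb E\sum_vc_v(Z)$ does not depend on $k$. By (11), $\bar c(Z\cup k)=(S-1)\bar c(Z)$ whenever $\emptyset\ne Z\not\ni k$. As $S>1$, this gives $\bar c(Z)=\bar c\,(S-1)^{|Z|-1}$ for a constant $\bar c$. Thus $L=\bar cS^{K-1}$, and the expected download is $\bar c(S^K-1)/(S-1)$. Their ratio is $C_{\mathcal P}$. ∎

It remains to construct profiles. In the critical case we merge groups $2,\dots,M$, which only strengthens H3. The weights are then $(g,g)$. The conclusion of Theorem 2 also holds for $(1,1)$: let $\nu_t$ be the law of $\lfloor t+U\rfloor$, and take $X_2=\theta_1+\theta_2-X_1$. So in both non-rigid cases we have a rounding rule for the weights $a_i/g$, with a constant $C_0\ge1$.

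*Construction for (a) and (b).* Let $\Pi_K\mid L$, and put $p=1/S$ and $R=L/(V-D)$. Process the nonempty sets $I$ in a fixed order of increasing size. Group $i$ has the target

$$
\theta_i(I)=R(1-p^{|I|})+\sum_{\emptyset\ne J\subsetneq I}p^{|I\setminus J|}\xi_i(J).
$$

For $I\ne[K]$ we choose an integer $u_i(I)$ and record the error $\xi_i(I)=u_i(I)-\theta_i(I)$. We set $u_i(\emptyset)=0$ and maintain two invariants:

- If $k\notin I$, then $\xi_i(I)$ and $u_i(I)=u(I)$ do not depend on $i$.
- If $k\in I$, then $\sum_ia_i\xi_i(I)=0$.

Since $Vp=D$, the invariants for the proper subsets of a set $I\ni k$ imply

$$
\sum_ia_i\theta_i(I)=L+Du(I\setminus k). \tag{12}
$$

In case (a), take all these errors to be zero. Then $u_i(I)=(L/V)(1+p+\dots+p^{|I|-1})$, which is an integer for $|I|\le K-1$ because $\kappa^{K-2}\mid L/V$.

In case (b), put $m=\kappa^{K-1-|I|}$ and take $u_i(I)=mX_i$ with $X_i\sim\nu_{\theta_i(I)/m}$. If $k\notin I$, the targets agree and all groups share one draw. If $k\in I$, the right side of (12) is a multiple of $gm$. This holds because $gm\mid L$, $\kappa m\mid u(I\setminus k)$ and $g\mid D\kappa$. We can therefore use the coupling that preserves the weighted sum. Both invariants persist, and $|\xi_i(I)|\le C_0m$.

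For $v$ in group $i$, set $h_v(I)=u_i(I)$ and $\xi_v(I)=\xi_i(I)$ when $I\ne[K]$.

For the full set we use systematic sampling [16]. List the virtual servers group by group, give each the target $\theta_i([K])$ of its group, and let $s_0=0,s_1,\dots,s_V$ be the partial sums. With $U$ uniform on $[0,1)$, put

$$
h_v([K])=\lfloor U+s_v\rfloor-\lfloor U+s_{v-1}\rfloor.
$$

By (12), $s_V$ is an integer, so these values sum to $s_V$. Each differs from its target by an error $\xi_v([K])$ of absolute value less than $1$. This establishes H1.

At every step, given the whole past, the law of a group's new values depends only on that group's own past, through a rule that does not involve $k$. At the last step this holds because $U$ plus any offset is uniform modulo $1$. Hence H3 holds.

To check H2, define

$$
b_J(Z)=(-1)^{|J\cap Z|}\,p^{|\bar Z\setminus J|}(1-p)^{|Z\setminus J|}.
$$

Expanding a product over $[K]$ shows that $\sum_{Z\subseteq\bar I}b_J(Z)$ equals $p^{|I\setminus J|}$ if $J\subseteq I$, and zero otherwise. The coefficients of $h_v$ are therefore

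$$
c_v(Z)=R\,b_\emptyset(Z)-\sum_{J\ne\emptyset}\xi_v(J)\,b_J(Z). \tag{13}
$$

In case (a), only $J=[K]$ contributes to the sum. So the integer $c_v(Z)$ exceeds $-1$ and is nonnegative. The errors cancel in $\rho(Z)$, leaving

$$
\rho(Z)=\frac{L}{\Pi_K}\,\tau^{K-1-|Z|}(\kappa-\tau)^{|Z|-1}.
$$

This is at least $\log V$ by hypothesis, which proves (a).

In case (b), there are at least two groups, so $S\ge2$. Consequently $b_\emptyset(Z)\ge S^{-K}$ and $|b_J(Z)|\le S^{|J|}b_\emptyset(Z)$. Also, $|\xi_v(J)|\le C_0\kappa^{K-|J|}$ for every $J$. By (13),

$$
c_v(Z)\ge b_\emptyset(Z)\big(R-C_0(S+\kappa)^K\big).
$$

This is at least $\log V$ once $R\ge(C_0+\log V)(S+\kappa)^K$, which proves (b).

*Construction for (c).* Let $R=\lceil\log V\rceil\kappa^K$, and draw independent fair bits $\varepsilon_1,\dots,\varepsilon_K$. The first group uses these bits. The second uses them with $\varepsilon_k$ flipped. Each group puts $p_j=\varepsilon_jD/g\in[0,1]$ and

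$$
h_v(I)=R\Big(1-\prod_{j\in I}p_j\Big).
$$

The coefficients $R\prod_{j\in Z}(1-p_j)\prod_{j\notin Z}p_j$ are nonnegative integer multiples of $\lceil\log V\rceil$, so H2 holds. Each group's bits are uniform, so H3 holds. Finally, the values of $p_k$ sum to $D$ over all virtual servers. This gives H1 with $L=(V-D)R$. ∎

## Appendix D: Proof of Corollary 2

Program (1) separates over the blocks. In either pattern, averaging the constraints of block $m$ bounds its value by $N_m/T_m$. The constant vector $1/T_m$ attains this bound, so all constraints are tight at every optimum.

In a threshold block, comparing sets that differ in one server shows that the optimum is constant. In a cyclic block, comparing adjacent windows gives $y_n=y_{n+T_m}$. The optimum is therefore constant when $\gcd(N_m,T_m)=1$. In these cases the optimum is unique, and the groups and weights are as stated.

For a general cyclic block, put $d=\gcd(N_m,T_m)$. A scheme for $(N_m/d,T_m/d)$ can be run on every $d$-th server, since a window of length $T_m$ contains exactly $T_m/d$ consecutive such servers. Conversely, merging runs of $d$ consecutive servers turns a scheme for $(N_m,T_m)$ into one for $(N_m/d,T_m/d)$. Both operations preserve privacy, alphabets, message size and rate, and the two patterns have the same $S$. They therefore admit capacity-achieving schemes with exactly the same message sizes. ∎
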